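# Reliability Insurance with Rotating Outages under DC Power Flow: The Worst-Case Line Margin Is Θ(log n)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reliability insurance is priced on the expected service that each electricity user receives. A utility usually cannot serve a fraction of a load, so it delivers this service by switching whole loads off in rotation. On a meshed network, a rotation that respects the line ratings on average may violate them in every realization. We determine the worst-case cost of this problem under the DC power flow model, for $n$ loads of size at most $d$. On every network, any fractional allocation is the mean of a lottery that serves at most one user partially, leaves generation unchanged, and moves each line flow by at most $15d\lceil\log_3 n\rceil$. If every line is rated at least $Bd$, a self-financing insurance menu then attains a fraction $1-O(\log n/B)$ of the optimal welfare with divisible loads. This holds for risk-neutral users who take the menu as given, with known aggregate demands and premiums that may be rebates. The logarithm is necessary: for integers $1\le B\le(\log_2 n)/48$, there are networks on which no such switching policy attains more than a fraction $16/\sqrt n$. The upper bound rests on a structural theorem for electrical networks. If the injection uncertainties sum to $M$, the voltage angles at $h$ suitably chosen buses determine every line flow to within $O(M/h)$.

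## I. Introduction

### A. Background and motivation

A power system supplied by wind and sun will sometimes be short of energy. Zhao, Wang, Huang, and Lin [1] showed how a utility can insure users against the resulting lost load while planning its renewable capacity. Their contract is priced on a fractional allocation, in which each user receives a share of their demand. They observed that round-robin load shedding delivers these shares in expectation, and they left allocation under network constraints for future work [1, footnote 2].

Adding line ratings to a fractional planning problem is easy. The difficulty is to keep the rotation feasible. A contract depends only on average service, whereas a line rating must hold for the loads actually connected. Under Kirchhoff's laws, switching one load can move the flow on every line. Switching off more loads is not a safe repair, because a load may provide a counterflow that protects another line.

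The utility can hold back a margin on each line to absorb these movements. If the margin must grow quickly with the size of the system, then contracts designed for divisible loads cannot be honored on large grids. This leads to the following question:

- How much line capacity must be held back so that every fractional service promise can be delivered by rotating outages?

### B. Related works

Priority service and its insurance form are due to Chao and Wilson [2]. Deng and Oren [3] studied priority insurance for network access, and Billimoria and Poudineh [4] proposed reliability insurance for resource adequacy. Our premium formula is the classical one of [2], evaluated at nodal prices. Our contribution is to deliver the promised service with on/off loads.

The standard tool for indivisibilities is the Shapley–Folkman lemma [5], [6]. Its error grows with the number of coupling constraints, which here includes the lines. Independent switching can move a line flow by order $d\sqrt n$, and Spencer's discrepancy bound [7] is also of at least that order when there are $n$ or more lines. Determinant-based discrepancy bounds [8] offer another route to logarithmic estimates, but they also depend on the number of constraints. Khonji *et al.* [9] gave approximation algorithms for on/off demands on radial networks.

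Our rounding proceeds in phases, as in Beck and Fiala [10] and Bohus [11]. Preserving incentives by preserving expected allocations follows Lavi and Swamy [12]. The new step is to show that a few linear equations control all the lines of an arbitrary electrical network.

The closest work to this step is that of Gao, Liu, and Peng [13] and Axiotis, Mądry, and Vladu [14], who control electrical flows through the hitting probabilities of random walks. In a graph with $m$ edges, they select $O(\beta m)$ vertices such that every other vertex has degree-weighted hitting mass $\tilde O(\beta^{-2})$. Theorem 1 below gives the optimal order $O(\beta^{-1})$ and allows arbitrary weights, although our construction is slower. It uses the approximately stable committees of Jiang, Munagala, and Wang [15], later sharpened in [16], [17]. Our lower bounds realize in a power network the binary-tree discrepancy argument used by Kunisky [18].

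### C. Main results

All results concern the DC model with positive susceptances and $n$ loads of size at most $d$.

- *A few buses control all lines:* For injection uncertainties of total size $M$, the angles at $h$ buses determine every line flow to within $O(M/h)$. No $h$ linear measurements achieve a better order, even on a path (Theorem 1).

- *Rotation with a logarithmic margin:* Every fractional allocation can be delivered with at most one partially served user and a margin of $15d\lceil\log_3 n\rceil$. The bound does not depend on the topology, the susceptances, or the number of lines. It extends to finite sets of $T$-period schedules, with $T$ exceptional participants and $T$ times the margin (Theorem 2).

- *Insurance on networks:* If all ratings are at least $Bd$, a valid and self-financing menu loses at most a fraction $15\lceil\log_3 n\rceil/B$ of the divisible optimum. Users are risk neutral and take the menu as given, aggregate demands are known, and premiums may be negative (Theorem 3). For the proportional rule of [1], one fixed round-robin list needs a margin of $O(d\log^2 n)$ and a balancing reserve of $O(d\log n)$ (Proposition 2).

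- *Matching lower bounds:* A logarithmic margin is necessary in the worst case. On some networks, on/off operation can serve only $2^{O(B)}$ loads, while divisible operation serves $\Omega(n)$ loads' worth of demand (Theorem 4).

## II. System Model

One utility serves users $i=1,\dots,n$ over a connected network with buses $\mathcal N$ and lines $\mathcal E$. It first invests and announces a contract. It then operates the system in periods $t=1,\dots,T$ of each day. The weather is a scenario $\omega$ from a finite set, and each scenario has positive probability.

### A. Users

User $i$ is located at bus $b(i)$ and has demand $D_i^t\in[0,d]$. A user of type $k\in\mathcal K$ has value of lost load (VOLL) $V_k^t\ge0$. The type $k(i)$ is private, and users are risk neutral. Following [1], the utility knows individual demands and the aggregate demand of each type. Here the aggregate is recorded by bus and is denoted $D_{bk}^t$.

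### B. Network

Line $e=(u,v)$ has susceptance $w_e>0$ and rating $F_e$. Let $L$ be the weighted Laplacian and $L^+$ its pseudoinverse. An injection vector $z\in\mathbb R^{\mathcal N}$ is *balanced* if its entries sum to zero. Its angles and line flows are

$$\theta=L^+z,\qquad f_e(z)=w_e(\theta_u-\theta_v).\tag{1}$$

We write $B=\min_eF_e/d$ for the number of full-size loads that the weakest line can carry.

We use one standard fact [20, Ch. 2]. When one unit is transferred from $u$ to $v$, all angles lie between $\theta_v$ and $\theta_u$, and no line carries more than one unit. Consequently, $\|f(z)\|_\infty\le\|z\|_1/2$.

### C. Utility

The utility builds renewable capacity $r_b\ge0$ at bus $b$, at unit cost $c_b>0$. The available output is $r_b\Theta_b^t(\omega)$, where $\Theta_b^t\in[0,1]$. In each period and scenario, it chooses generation $g_b^t$ and served fractions $x_i^t$ subject to

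$$0\le g_b^t\le r_b\Theta_b^t,\qquad 0\le x_i^t\le1,\tag{2}$$

$$z_b^t=g_b^t-\sum_{i:\,b(i)=b}D_i^tx_i^t,\tag{3}$$

$$\sum_bz_b^t=0,\qquad |f_e(z^t)|\le F_e\quad\forall e\in\mathcal E.\tag{4}$$

Welfare is the expected cost of lost load avoided, less the investment cost:

$$W=\sum_{t,i}V_{k(i)}^tD_i^t\,\mathbb E[x_i^t]-\sum_bc_br_b.\tag{5}$$

**Assumption 1 (Switching rule).** The utility may randomize $(g^t,x^t)$. In every realization, (2)–(4) hold and $x_i^t\in\{0,1\}$ for all users but at most one.

The single exception is needed even on one bus, since the planned supply may not equal a sum of whole loads.

## III. Insurance Contract Design

### A. Contract items

Users pay a fixed price $p$ per unit consumed. At bus $b$, the item for type $k$ specifies a premium $\pi_{bk}^t$ per unit of demand, a reimbursement $V_k^t-p$ per unit of lost load, and a service level $\bar x_{bk}^t(\omega)\in[0,1]$. The service level is the expected served fraction in scenario $\omega$. The utility also announces a service level $\bar x_{b0}^t(\omega)$ for uninsured users.

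Unlike [1], we let service differ across items, and we allow a negative premium, which is a rebate on the bill.

### B. Users' problem

Users take the announced items as given. A type-$k$ user $i$ at bus $b$ who selects item $m$ pays the premium and the bill, bears the lost load, and is reimbursed. The expected total is

$$CU_i(m)=\sum_tD_i^t\Big(\pi_{bm}^t+p+(V_k^t-V_m^t)\,\mathbb E[1-\bar x_{bm}^t]\Big).\tag{6}$$

Without insurance, the cost is

$$CU_i(0)=\sum_tD_i^t\,\mathbb E\big[p\,\bar x_{b0}^t+V_k^t(1-\bar x_{b0}^t)\big].\tag{7}$$

### C. Utility's problem

**Definition 1 (Individual rationality, IR).** $CU_i(k(i))\le CU_i(0)$ for every user $i$.

**Definition 2 (Incentive compatibility, IC).** $CU_i(k(i))\le CU_i(m)$ for every user $i$ and every $m\in\mathcal K$.

A contract is *valid* if both hold. The utility's profit consists of premiums and bills, less reimbursements and investment.

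**Problem-Ins: Insurance with rotating outages**

$$\begin{aligned}\max\ &W\\ \text{s.t. }&\text{Assumption 1, IR, IC, and expected profit}\ge0,\\ &\mathbb E[x_i^t\mid\omega]=\bar x_{b(i)k(i)}^t(\omega)\quad\forall i,t,\omega,\\ \text{var: }&r,\ \pi,\ \bar x,\ \text{and the lotteries over }(g,x).\end{aligned}$$

The lotteries range over exponentially many switching patterns, and each pattern used must satisfy every line rating.

## IV. Benchmarks

### A. Social-optimum benchmark (SO)

A planner who knows all types and can divide every load solves a linear program.

**Problem-SO:** Maximize (5) subject to (2)–(4).

Its value $W^{\rm SO}$ bounds Problem-Ins from above, because the mean of a feasible lottery satisfies (2)–(4).

### B. Derated benchmark (DR)

Define the margin

$$\Delta=15\,d\,\lceil\log_3n\rceil.\tag{8}$$

**Problem-DR:** Solve Problem-SO with each rating $F_e$ replaced by $F_e-\Delta$.

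In both benchmarks, users with the same bus and type can be given their demand-weighted average served fraction. Hence the utility can solve both from the aggregates $D_{bk}^t$.

## V. Analysis of the Insurance Contract

We show that every solution of Problem-DR can be delivered under Assumption 1, and then we price it. The proofs are in the appendices.

### A. Solution method

Consider the random walk that moves along lines with probabilities proportional to their susceptances. For $u\notin S$, let $P_v(u,S)$ be the probability that the walk started at $v$ visits $u$ before any bus of $S$. The starting bus counts as visited.

**Theorem 1 (Hubs).** *Let $\mu_v\ge0$ be weights on the buses with total $M$, and let $h\ge1$ be an integer. There is a nonempty set $S$ of at most $h$ buses with the following properties.*

*(a) For every $u\notin S$, $\ \sum_v\mu_vP_v(u,S)\le 5M/(h+1)$.*

*(b) If $z$ is balanced, $|z_v|\le\mu_v$ for all $v\notin S$, and the angles $L^+z$ are constant on $S$, then*

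$$\|f(z)\|_\infty\le\frac{5M}{h+1}.\tag{9}$$

*Conversely, take a path with unit weights whose number of buses $M$ is a multiple of $2(h+1)$. Any $h$ linear functionals vanish on some balanced $z$ with $\|z\|_\infty\le1$ and $\|f(z)\|_\infty\ge M/(2(h+1))$.*

We call the buses of $S$ *hubs*. Suppose that each injection is known to within $\pm\mu_v$. By (b), any estimate that is consistent with these bounds and with the hub angles gives every line flow to within $10M/(h+1)$. Up to a constant factor, no meshed network is harder to monitor than a path.

We state the rounding result for general participants. Participant $i$ is located at a bus and has a finite set $\mathcal X_i\subset\mathbb R^T$ of withdrawal schedules. A *mixture* $\nu_i$ is a probability distribution on $\mathcal X_i$, and it withdraws its mean. A mixture is *pure* if it is concentrated on one schedule.

**Theorem 2 (Rotation).** *Suppose that any two schedules of the same participant differ by at most $d$ in each period. Let $\nu_1,\dots,\nu_n$ be mixtures, and let $q$ be an integer with $T\le q\le n$. There are random mixtures $\tilde\nu_1,\dots,\tilde\nu_n$ with $\mathbb E[\tilde\nu_i]=\nu_i$ for all $i$ such that, in every realization:*

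- *all but at most $q$ of the mixtures are pure;*
- *the total withdrawal in each period is unchanged;*
- *every line flow in each period changes by at most $15\,T d\,\lceil\log_3(n/q)\rceil$.*

For on/off loads, we apply Theorem 2 to each period separately, with $T=q=1$ and $\mathcal X_i=\{0,D_i^t\}$. This gives the margin (8) without redispatching any generator.

The general form covers day-ahead schedules with minimum outage durations, unit commitment, or discrete storage operation. With $q=T$, the remaining mixtures can be sampled as well. Doing so needs a two-way reserve of $Td$ at any one bus, and it adds at most $Td$ to the margin.

**Proposition 1 (Computation).** *With 5 and 15 replaced by larger absolute constants, the hubs can be found and the rotation can be sampled in an expected polynomial number of arithmetic operations. The schedule sets are given as lists.*

### B. Benefits of the insurance contract

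**Theorem 3 (Near-optimal contract).** *Suppose that $B\ge15\lceil\log_3n\rceil$. Problem-Ins has a feasible solution with*

$$W\ge\Big(1-\frac{15\lceil\log_3n\rceil}{B}\Big)W^{\rm SO}.\tag{10}$$

*Its capacities and service levels solve Problem-DR. If $\lambda_b^t(\omega)$ are the nodal prices of Problem-DR, its premiums are*

$$\pi_{bk}^t=\mathbb E\big[\min(V_k^t,\lambda_b^t)\big]-p,\tag{11}$$

*and uninsured users are offered service exactly when $\lambda_b^t\le p$.*

The utility can therefore plan and price with one linear program. Each insured user's realized net cost is $\sum_tD_i^t(\pi_{bk}^t+p)$, whatever the weather and the rotation.

If the aggregates are unknown, the utility can instead solve Problem-DR for reported VOLLs and set each user's expected net payment to the Vickrey–Clarke–Groves payment. The feasible set does not depend on the reports, and the rotation preserves expected service at every report profile. Truthful reporting is then a dominant strategy, as in [12], and (10) still holds. We claim no profit guarantee for this variant.

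### C. A fixed round-robin list

Under the proportional rule of [1], all users lose the same fraction $\gamma\in[0,1]$ of their demand. Fix a period of the day, so that the demands $D_i$ are fixed while $\gamma$ varies from day to day.

A *round-robin list* places the users on a circle of length one. Each day, the utility sheds the users in the next half-open arc of length $\gamma$. A designated bus absorbs the imbalance.

**Proposition 2 (One list for all weather).** *Let $n\ge2$ and $\ell=\lceil\log_2n\rceil$. There is a round-robin list such that, for every sequence of fractions $\gamma$:*

- *each line flow differs from its value under the proportional rule by at most $4\ell(\Delta+d)+d$;*
- *the imbalance is at most $(4\ell+1)d$ in absolute value;*
- *at all times, each user's number of outages differs by less than one from the sum of the fractions so far.*

## VI. Worst-Case Studies

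We next show that the logarithm cannot be removed from Theorem 2 or Theorem 3.

**Theorem 4 (Lower bounds).**

*(a) For every $n=2^H-1$, there is a network with $n$ users of demand $d$ that has the following property. Let $1\le q<n/2$. Any allocation with total withdrawal $nd/2$ and at most $q$ partially served users differs from the allocation $x\equiv1/2$, on some line, by at least*

$$\frac d{17}\log_2\frac n{2q}.$$

*(b) For all integers $B\ge1$ and $n\ge2^{24B+2}$, there is an instance with $n$ users, one type, one period, one scenario, smallest rating $Bd$, and $W^{\rm SO}>0$, in which every policy satisfying Assumption 1 has*

$$W\le\frac{2^{24B+4}}{n}\,W^{\rm SO}.\tag{12}$$

Part (a) and Theorem 2 determine the whole one-period tradeoff. With $q\le n/4$ partially served users, the worst-case margin is $\Theta(d\log(n/q))$.

Part (b) allows any investment and redispatch, and it imposes no incentive constraints. Together with Theorem 3, it locates a threshold at $B=\Theta(\log n)$. When $B\ge30\lceil\log_3n\rceil$, insurance secures at least half of the divisible optimum on every network. When $B\le(\log_2n)/48$, the attainable fraction can be at most $16/\sqrt n$.

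## VII. Conclusion

Under DC power flow, a logarithmic line margin suffices to deliver any fractional service promise by rotating outages with one partially served user. This order is the best possible. Insurance and renewable planning can therefore treat loads as divisible whenever each line carries many more than $\log n$ loads. We have not optimized the constants, and generic bounds may be smaller on small systems. We leave open whether a constant margin suffices on planar networks, and what margin the AC equations require.

## Appendix I. Proof of Theorem 1

We treat buses as candidates and random-walk trajectories as voters. The hubs will be a committee that no outside candidate beats for many voters.

### A. A committee lemma

Up to its constant, the next lemma is due to [15]. We include a proof, which combines the iteration of [15] with the threshold idea of [17].

**Lemma 1.** *Give weights $m_\sigma\ge0$, with total $M$, to the strict rankings $\sigma$ of a finite set. For every $\delta>0$, there is a set $S$ with $|S|\le5M/\delta$ such that, for each $u\notin S$, the rankings that place $u$ above every member of $S$ have total weight at most $\delta$.*

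*Proof.* We use induction on the number of rankings with positive weight. If $M\le\delta$, take $S=\emptyset$. Otherwise set $K=3.528M/\delta>2.5$.

Let $\rho$ equal 1 on $[0,2.5]$, equal 0 on $[2.54,\infty)$, and be linear in between, so that $\int_0^\infty\rho=2.52$. For $y\ge0$ with $\sum_uy_u=K$, let $Y_\sigma(u)$ be the sum of $y_v$ over the candidates $v$ ranked at or above $u$. Define

$$\phi_u(y)=\sum_\sigma m_\sigma\,\rho(Y_\sigma(u)).$$

For each $\sigma$, the intervals $[Y_\sigma(u)-y_u,\,Y_\sigma(u)]$ tile $[0,K]$. Since $\rho$ is nonincreasing, $\sum_uy_u\phi_u(y)\le2.52M$.

Map $y$ to the face of the simplex spanned by the maximizers of $\phi_u(y)$. Since $\phi$ is continuous, Kakutani's theorem gives a fixed point $y$. At this point,

$$\max_u\phi_u(y)=\frac1K\sum_uy_u\phi_u(y)\le\frac{2.52M}{K}=\frac{5\delta}7.\tag{13}$$

Let $A_\sigma$ be the shortest top segment of $\sigma$ with $y$-mass greater than $2.5$. Form $S_1$ by including each $u$ independently with probability $1-e^{-y_u}$. Call $\sigma$ *missed* if $S_1\cap A_\sigma=\emptyset$, and let $M'$ be the missed weight. Then $\mathbb E|S_1|\le K$ and $\mathbb E M'\le e^{-2.5}M$. Some outcome therefore satisfies

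$$|S_1|+\frac{5M'}{2\delta/7}\le\big(3.528+17.5e^{-2.5}\big)\frac M\delta<\frac{5M}\delta.\tag{14}$$

In particular $M'<M$, so fewer rankings of positive weight are missed than we started with. Apply the induction hypothesis to the missed rankings with threshold $2\delta/7$, obtaining $S_2$. By (14), $S=S_1\cup S_2$ has the required size.

Fix $u\notin S$. Suppose that $\sigma$ is not missed and places $u$ above all of $S$. Then $u$ lies strictly above a member of $A_\sigma$, so $Y_\sigma(u)\le2.5$ and $\rho(Y_\sigma(u))=1$. By (13), these rankings weigh at most $5\delta/7$. The missed rankings that place $u$ above all of $S$ weigh at most $2\delta/7$. ∎

### B. Hitting probabilities

The walk visits every bus almost surely, so the order of first visits is a strict ranking. Let $m_\sigma$ be the sum over $v$ of $\mu_v$ times the probability that the walk from $v$ produces $\sigma$. The rankings that place $u$ above all of $S$ then have weight $\sum_v\mu_vP_v(u,S)$.

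For each $\delta>5M/(h+1)$, Lemma 1 gives a set of size at most $h$. There are finitely many sets, so one of them works for a sequence of thresholds decreasing to $5M/(h+1)$. If it is empty, add any bus, which cannot increase these weights. This proves (a).

### C. Line flows

Shift the angles so that $\theta=0$ on $S$, and let $U=\mathcal N\setminus S$. Let $G$ be the symmetric matrix $(L_{UU})^{-1}$, extended by zeros. Then $\theta=Gz$.

A line with both ends in $S$ carries no flow. For any other line $e=(u,v)$,

$$f_e(z)=\sum_{a\in U}\xi(a)z_a,\qquad \xi=w_eG(\mathbf 1_u-\mathbf 1_v).$$

The function $\xi/w_e$ is the angle vector of a unit transfer from $u$ to $v$ in the network where $S$ is merged into one bus of angle zero. The fact in Section II-B gives $\xi(v)\le0\le\xi(u)$ and $\xi(u)-\xi(v)\le1$.

Moreover, $\xi$ vanishes on $S$ and is harmonic outside $S\cup\{u,v\}$. Stopping the walk at its first visit to $S\cup\{u,v\}$ yields

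$$|\xi(a)|\le|\xi(u)|\,P_a(u,S)+|\xi(v)|\,P_a(v,S),$$

where the term of an endpoint in $S$ is omitted. Multiply by $\mu_a$, sum over $a$, and use (a):

$$|f_e(z)|\le\big(|\xi(u)|+|\xi(v)|\big)\frac{5M}{h+1}\le\frac{5M}{h+1}.$$

This proves (b).

### D. Tightness

Cut the path into $h+1$ segments of $2s$ buses, where $s=M/(2(h+1))$. Let $z^j$ equal $+1$ on the first half of segment $j$, equal $-1$ on its second half, and vanish elsewhere. The flows $f(z^j)$ have disjoint supports, and each has maximum magnitude $s$.

Some nonzero combination of these $h+1$ vectors is annihilated by the $h$ functionals. Scale it so that its largest coefficient has absolute value one. The result has $\|z\|_\infty=1$ and $\|f(z)\|_\infty=s$. ∎

## Appendix II. Proofs of Theorem 2 and Proposition 1

### A. Theorem 2

Call a participant *active* if its current mixture is not pure. While there are $N>q$ active participants, perform the following phase.

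First, let $\mu_b$ be $d$ times the number of active participants at bus $b$, so that $M=Nd$. Apply Theorem 1 with $h=\max(1,\lfloor N/(3T)\rfloor)$ to obtain $S$. Since $h+1>N/(3T)$, the bound in (9) is at most $15Td$.

Second, consider all ways to replace the active mixtures. Let $z^t$ be the resulting change of bus injections in period $t$. It is affine in the new mixtures and satisfies $|z_b^t|\le\mu_b$. Impose, for every $t$,

$$\sum_bz_b^t=0,\qquad L^+z^t\ \text{is constant on }S.\tag{15}$$

These are $1+(|S|-1)\le h$ linear equations per period. The replacements satisfying them form a polytope that contains the current mixtures. By Theorem 1(b), each point of this polytope changes every line flow by at most $15Td$.

Third, write the current point as a convex combination of vertices of the polytope, and draw a vertex with the corresponding probabilities. This preserves every mixture in conditional expectation.

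The polytope is defined by nonnegativity, $N$ normalization equations, and at most $hT$ further equations. A vertex therefore has at most $N+hT$ positive coordinates. Each participant uses at least one, and each participant that stays active uses at least two. Hence at most $hT\le\max(T,N/3)$ participants stay active.

Since $q\ge T$, the process stops after at most $\lceil\log_3(n/q)\rceil$ phases. Summing the flow changes gives the margin. Equation (15) preserves the totals, and iterated expectation gives $\mathbb E[\tilde\nu_i]=\nu_i$. ∎

### B. Proposition 1

We use the following result of [15, Sec. 4], which builds on [19]. Given explicit ranked ballots and $h\ge1$, one can find in polynomial time a committee of size at most $h$ such that each outsider is ranked above the whole committee on at most a fraction $C/h$ of the ballots. Here $C$ is an absolute constant.

We may assume $M>0$ and $h<|\mathcal N|$. To sample a first-visit ranking, draw the start from $\mu/M$. Then repeatedly draw the first bus that the walk reaches outside the visited set. Each such distribution is the solution of a linear system.

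Take $O(|\mathcal N|^3)$ samples, and apply Hoeffding's inequality with a union bound over all pairs $(u,S)$. With probability at least $1/2$, every empirical fraction is within $1/h$ of $\sum_v\mu_vP_v(u,S)/M$. In that event, the committee for the sample satisfies Theorem 1(a) with bound $(C+1)M/h$. We check this property by solving linear systems, and we resample if it fails. Appendix I-C then applies with the larger constant.

To draw a vertex in a phase, choose a line through the current point within its minimal face. Move to one of the two endpoints, with probabilities that preserve the mean. Each step lowers the dimension of the face, so polynomially many steps suffice. ∎

## Appendix III. Proof of Theorem 3

### A. Welfare and feasibility

Let $\varepsilon=\Delta/(Bd)\le1$. Multiply an optimal solution $(r,g,x)$ of Problem-SO by $1-\varepsilon$. Since $(1-\varepsilon)F_e\le F_e-\Delta$, the result is feasible for Problem-DR. Its welfare is $(1-\varepsilon)W^{\rm SO}$.

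Take an optimal solution $(r,g,\bar x)$ of Problem-DR in aggregate form. In each period and scenario, apply Theorem 2 with $T=q=1$ to the fractions $\bar x_{b(i)k(i)}^t(\omega)$. Generation and total withdrawal are unchanged, and flows move by at most $\Delta$. Thus Assumption 1 holds, each user receives the promised expected service, and (10) follows.

### B. Prices

Let $Z$ be the set of balanced $z$ with $|f_e(z)|\le F_e-\Delta$ for all $e$. Attach the multiplier $\Pr(\omega)\lambda_b^t(\omega)$ to (3). The Lagrangian is

$$\mathbb E\sum_{t,b,k}(V_k^t-\lambda_b^t)D_{bk}^t\bar x_{bk}^t+\Big(\mathbb E\sum_{t,b}\lambda_b^tg_b^t-\sum_bc_br_b\Big)+\Big(-\mathbb E\sum_{t,b}\lambda_b^tz_b^t\Big).\tag{16}$$

By linear programming duality, there are multipliers for which the optimal solution maximizes each of the three terms separately, subject to (2), $r\ge0$, and $z^t\in Z$. Where $D_{bk}^t=0$, choose $\bar x_{bk}^t$ to maximize $(V_k^t-\lambda_b^t)\bar x_{bk}^t$ as well. Then, for all indices,

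$$\min(V_k^t,\lambda_b^t)=\lambda_b^t\bar x_{bk}^t+V_k^t(1-\bar x_{bk}^t).\tag{17}$$

The second and third terms of (16) are nonnegative, because zero is a feasible choice in each.

### C. Validity and profit

Substituting (11) and (17) into (6) gives

$$CU_i(m)=\sum_tD_i^t\,\mathbb E\big[\lambda_b^t\bar x_{bm}^t+V_k^t(1-\bar x_{bm}^t)\big]\ge\sum_tD_i^t\,\mathbb E\min(V_k^t,\lambda_b^t)=CU_i(k).$$

This is IC. The rule for uninsured users gives $p\,\bar x_{b0}^t\ge\lambda_b^t\bar x_{b0}^t$. The same lower bound therefore applies to (7), which is IR.

By (11) and (17), the expected net payment per unit of demand is

$$\pi_{bk}^t+\mathbb E\big[p\,\bar x_{bk}^t-(V_k^t-p)(1-\bar x_{bk}^t)\big]=\mathbb E[\lambda_b^t\bar x_{bk}^t].$$

Using (3), the expected profit is $\mathbb E\sum_{t,b}\lambda_b^t(g_b^t-z_b^t)-\sum_bc_br_b$. This is the sum of the last two terms of (16), so it is nonnegative. ∎

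## Appendix IV. Proof of Proposition 2

For $y\in\mathbb R^n$, let $\|y\|_*$ be the largest absolute line flow when each user $i$ withdraws $D_iy_i$ and the designated bus supplies the total. This is a seminorm, and $\|\mathbf 1\|_*\le nd$.

Given a nonempty set $A$ of users, apply Theorem 2 to the fractions $1/2$ on $A$, and round the last partial user either way. This splits $A$ into $A_0$ and $A_1$ with

$$\|\mathbf 1_{A_s}-\tfrac12\mathbf 1_A\|_*\le\Delta+d,\qquad s=0,1.$$

Empty sets split trivially. Starting from all users, split recursively to depth $\ell$. Each split halves the inherited error and adds at most $\Delta+d$. Hence every set $A$ at depth $j$ satisfies $\|\mathbf 1_A-2^{-j}\mathbf 1\|_*\le2(\Delta+d)$.

Place the $2^\ell$ final groups at equally spaced points of the circle, in the order of the recursion. An initial run of groups is a disjoint union of at most $\ell$ sets from the recursion. Any cyclic run is the difference of two initial runs, or the complement of such a difference. Taking a complement only changes the sign of the error. Thus a run of $c$ groups with union $A$ satisfies

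$$\|\mathbf 1_A-c2^{-\ell}\mathbf 1\|_*\le4\ell(\Delta+d).$$

An arc of length $\gamma$ contains $c$ groups with $|c2^{-\ell}-\gamma|<2^{-\ell}\le1/n$. Replacing $c2^{-\ell}$ by $\gamma$ adds at most $d$, which proves the first claim.

For the second claim, repeat the argument with the seminorm $|\sum_iD_iy_i|$, in which each split has error at most $d$.

Finally, the successive arcs wind around the circle for a total length $\sum\gamma$. Each point is covered either $\lfloor\sum\gamma\rfloor$ or $\lceil\sum\gamma\rceil$ times, which proves the third claim. ∎

## Appendix V. Proof of Theorem 4

By scaling, take $d=1$. We first build a network in which rounding errors add up along a branch of a binary tree.

### A. The two-feeder network

Take two paths $a_0,\dots,a_{2^H}$ and $a'_0,\dots,a'_{2^H}$ of unit susceptance, called *feeders*. They share their last bus $o=a_{2^H}=a'_{2^H}$.

Repeated halving of $[0,2^H]$ produces $2^H-1$ intervals of length at least two. For each such interval $J=[u,v]$ with midpoint $m$, add a load bus $b_J$. Link it to $a_u$ and to $a_v$ with susceptance $\eta$, and to $a'_m$ with susceptance $2\eta$.

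We let $\eta\to0$ with everything else fixed. Injections are bounded, so line flows are bounded independently of $\eta$. All $O(\eta)$ terms below are uniform over the injections considered.

Set $\theta_o=0$. The feeder angles are then bounded. Let $y_J$ be the net power that $b_J$ sends into its three links, so that $y_J=4\eta\theta_{b_J}+O(\eta)$. Up to $O(\eta)$, the links deliver $y_J/4$ to $a_u$, $y_J/4$ to $a_v$, and $y_J/2$ to $a'_m$.

For $s=1,\dots,2^H$, let $f_s$ and $f'_s$ be the flows on $(a_{s-1},a_s)$ and $(a'_{s-1},a'_s)$. Each equals the power delivered to its feeder at positions $0,\dots,s-1$. Therefore

$$f_s-f'_s=\frac14\sum_Jy_J\psi_J(s)+O(\eta),\tag{18}$$

where $\psi_J(s)$ equals $+1$ for $u<s\le m$, equals $-1$ for $m<s\le v$, and vanishes otherwise.

Start from any interval and descend to a unit interval $[s-1,s]$, taking the left half when $y_J\ge0$ and the right half otherwise. Every interval passed has $y_J\psi_J(s)=|y_J|$. We call this the *positive descent*. The opposite rule, the *negative descent*, gives $y_J\psi_J(s)=-|y_J|$.

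### B. Part (a)

Put one user at each load bus. For the difference between an allocation $x$ and the allocation $1/2$, we have $y_J=1/2-x_J$.

Let $H'=H-\lceil\log_2(q+1)\rceil$, so that $H'>\log_2(n/(2q))>0$. There are at least $q+1$ intervals of length $2^{H'}$. For one of them, $J_0$, no interval $J\subseteq J_0$ has a partially served user. Hence $|y_J|=1/2$ for all $J\subseteq J_0$.

The terms of the sum in (18) with $J\not\subseteq J_0$ add up to a constant $C_0$ on $J_0$. The two descents from $J_0$ reach positions where the sum equals $C_0+H'/2$ and $C_0-H'/2$. At one of these positions, $|f_s-f'_s|\ge H'/8-O(\eta)$. Some line flow therefore changes by at least $H'/16-O(\eta)$, which exceeds $H'/17$ for small $\eta$.

### C. Part (b)

Let $H=24B+2$. Let $R\ge0$ be the largest integer with

$$n':=(2^H-1)(2^{R+1}-1)\le n.$$

Then $n'>n/3$. Take copies $j=0,\dots,R$ of the two-feeder network, sharing the bus $o$. In copy $j$, put $2^j$ users of unit demand at each load bus. The remaining $n-n'$ users have zero demand.

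Add a supply bus $o'$, linked to every load bus of copy $j$ with susceptance $2^j\eta^2$. Add a generator bus, joined to $o'$ by one line of unit susceptance and rating $n'/2$. Feeder lines have rating $B$, and all remaining lines have rating $n$. The smallest rating is thus $B$.

Set $\Theta=1$ at the generator bus and $\Theta=0$ elsewhere. Capacity costs 1 per unit, and the VOLL is 2.

Consider any dispatch with total generation $\alpha n'$. The generator line forces $\alpha\le1/2$. Since $\eta\theta_{b_J}=O(1)$, the flow from $o'$ to a load bus of copy $j$ is $2^j\eta^2\theta_{o'}+O(\eta)$. These flows sum to $\alpha n'$, so each equals $\alpha2^j+O(\eta)$. Hence, in copy $j$,

$$y_J=\alpha2^j-(\text{load served at }b_J)+O(\eta).\tag{19}$$

*Divisible loads.* Serve half of every demand. Then $\alpha=1/2$, and (19) makes all feeder flows $O(\eta)$. No line carries more than $n'/2$. The dispatch is feasible for small $\eta$, so $W^{\rm SO}\ge n'/2>n/6$.

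*On/off loads.* Consider a realization under Assumption 1, and suppose that $\alpha\ge2^{-R}/3$. Let $j$ be the smallest index with $\alpha2^j\ge1/3$. Then $\alpha2^j<2/3$, by minimality if $j>0$ and by $\alpha\le1/2$ if $j=0$.

The served load is an integer at every load bus but at most one. By (19), all load buses of copy $j$ but at most one have $|y_J|\ge1/3-O(\eta)$. Take the positive descent from $[0,2^H]$ in this copy. It passes $H$ intervals, and all other terms in (18) vanish. Thus

$$\max(|f_s|,|f'_s|)\ge\frac{H-1}{24}-O(\eta)=B+\frac1{24}-O(\eta).$$

For small $\eta$, this violates a feeder rating.

Every feasible realization therefore serves a total load

$$Q=\alpha n'<\frac{2^{-R}n'}3<\frac{2^{H+1}}3.$$

The installed capacity is at least $Q$ in every realization, so $W\le2\,\mathbb E[Q]-\mathbb E[Q]<2^{H+1}/3$. Dividing by $W^{\rm SO}>n/6$ gives $W/W^{\rm SO}<2^{H+2}/n$, which is (12). ∎
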